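\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{cond}{Assumption}

\title{Sharp Oracle Inequalities in Polynomial Time\\ for High Dimensional Bipartite Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study bipartite ranking with additive scoring functions in high dimension, when the model is misspecified. We give a polynomial-time estimator whose ranking risk satisfies an oracle inequality with leading constant one and with the minimax remainder $\sqrt{\log d/n}$. The competing scoring function must have bounded norm, a strictly concave ROC curve (in a quantitative sense) and a smooth score distribution. Nothing else is assumed on the design or on the regression function. If learning parities with noise is hard, neither the curvature nor the smoothness condition can be dropped. The same procedure attains the optimal squared error of a misspecified single-index model with a twice continuously differentiable link of positive slope, and two derivatives is the exact threshold for this to be possible in polynomial time.
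\end{abstract}

\section{Introduction}

In bipartite ranking, one uses a sample with binary labels to build a scoring function that places positive instances above negative ones. Credit scoring and medical screening are typical examples. With many covariates, it is usual to look for the score in a linear or additive model. Such a model is rarely correct, so the natural goal is to rank as well as its best element. This paper asks whether that goal can be reached in polynomial time.
\medskip

Performance is measured by the area under the ROC curve (AUC), or equivalently by the pairwise ranking risk. Empirical risk minimization was analyzed in \cite{CLV08}, and plug-in rules and aggregation under low noise conditions in \cite{CR11,Rob13}. Gibbs posteriors were studied in \cite{RACL14} for linear scores and by Guedj and Robbiano \cite{GR18} for sparse additive scores. Theorem 2 of \cite{GR18} is a \emph{sharp} oracle inequality: the risk of the competitor appears with constant one, so the bound remains useful under misspecification. The estimator is approximated by a transdimensional Markov chain with no bound on its running time, and exact maximization of the empirical AUC over linear scores is NP-hard \cite{ZS23}. Convex surrogates are tractable, but their guarantees \cite{KDH11,Aga14} involve the distance to the Bayes risk, which does not vanish in a wrong model. The Isotron \cite{KS09,KKKS11} also requires a correct model. For misspecified single-index models with bi-Lipschitz links, \cite{GGKS23} obtains the optimal squared error up to a constant factor.

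The standard route to a constant equal to one is polynomial approximation \cite{KKMS08,SSS11}. The ranking risk of $s$ is an affine function of $\E[YF(s(\bX))]$, where $F$ is the distribution function of $s(\bX)$. One would therefore approximate $F$ to the target accuracy $n^{-1/2}$. When $F$ has four derivatives this takes degree of order $n^{1/8}$, so the number of monomials is far from polynomial.
\medskip

We show that \emph{a fixed degree is enough for every accuracy}. Suppose that the errors of a probability forecast are nearly uncorrelated with $1,s,\dots,s^k$ on every interval of forecast values. If $s$ has a curved ROC curve and $F$ is smooth, then for some fixed $k$ the forecast ranks as well as $s$, up to a constant times the size of these correlations (Theorem \ref{T1}). Two facts lie behind this. First, the polynomial may depend on the forecast. Its error can then be made proportional to a power of the distance between the rank given by $s$ and the rank given by the forecast. Second, curvature forces the forecast to gain at least as much from this distance as the approximation loses. The main difficulty is in the second fact, because the ROC curve of the forecast itself may have straight pieces at all scales.
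\medskip

The condition on the forecast is a form of multicalibration \cite{HKRR18}. It is known to imply optimality for convex losses \cite{GKRSW22}, also against competitors that depend on the forecast \cite{GKR23}. The extension to non-convex losses in \cite{GHKRW23} needs tests composed with the loss, which here would require solving the original non-convex problem. Localization was combined with polynomial approximation in \cite{Dan15}, to get an approximation scheme for halfspaces under the uniform distribution. Our forecasting algorithm is not new. It is defensive forecasting \cite{VTS05}, in the exponentially weighted form of \cite{GJNPR22}, with threshold tests as in \cite{OKK25}. Our contribution is the proof that it solves the ranking problem, together with lower bounds. To our knowledge, this gives the first polynomial-time sharp oracle inequality for the AUC at the minimax rate in a misspecified high dimensional model.
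\medskip

Section \ref{S:notation} fixes the notation and Section \ref{S:procedure} describes the estimator. The oracle inequalities are stated in Section \ref{S:theory} and the computational lower bounds in Section \ref{S:hard}. Section \ref{S:conclusion} summarizes the results and their limits. All proofs are in Section \ref{S:proof}.

\section{Notation}\label{S:notation}

Let $(\bX,Y)$ take values in $\R^d\times\{0,1\}$, with distribution $\PP$ and regression function $\eta(\bx)=\PP[Y=1|\bX=\bx]$. We observe $2n$ independent copies $(\bX_i,Y_i)$, with $n\geq2$. For a real random variable $Z$ defined jointly with $(\bX,Y)$, and an independent copy $(Z',Y')$ of $(Z,Y)$, the ranking risk is
\[
L(Z)=\PP[(Z-Z')(Y-Y')<0]+\tfrac12\,\PP[Z=Z',\,Y\neq Y'].
\]
For a scoring function $s\colon\R^d\to\R$ we write $L(s)=L(s(\bX))$. With $q=\E Y$, we have $L=2q(1-q)(1-\mathrm{AUC})$.

The \emph{rank} of $Z$ is $R_Z=F_Z(Z-)+\zeta\,(F_Z(Z)-F_Z(Z-))$, where $F_Z$ is the distribution function of $Z$ and $\zeta$ is an independent uniform variable on $[0,1]$. The rank is uniform on $[0,1]$. Expanding $L(Z)=2\E[Y(1-Y')\one\{R_Z<R_{Z'}\}]$ gives
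\begin{equation}\label{eq:rank}
L(Z)=2q-q^2-2\,\E[YR_Z].
\end{equation}

A competitor $s$ will always have a continuous distribution function $F=F_{s(\bX)}$. We put
\[
U=F(s(\bX)),\qquad g(u)=\PP[Y=1\,|\,U=u].
\]
The ROC curve of $s$ is concave exactly when $g$ is nondecreasing. We do not assume that $\eta(\bX)=g(U)$.

A \emph{forecast} is a random variable $p$, defined jointly with $(\bX,Y)$, that takes finitely many values in $[0,1]$. Its calibration error of degree $k$ against $s$ is
\[
\Delta_k(p,s)=\max_{0\leq j\leq k}\ \sup_{c\in\R}\ \left|\E\left[(Y-p)\,s(\bX)^j\,\one\{p\leq c\}\right]\right|.
\]
Running times count arithmetic operations and evaluations of elementary, dictionary and kernel functions.

\section{Estimation of the scoring function}\label{S:procedure}

As in \cite{GR18}, the competitors are built on a dictionary $\phi_1,\dots,\phi_M$, which we take to be bounded by one:
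\[
s_\theta(\bx)=\sum_{j=1}^d\sum_{l=1}^M\theta_{jl}\,\phi_l(x_j),\qquad\theta\in\R^{dM}.
\]
The \emph{linear case} is $M=1$ and $\phi_1(x)=x$, with $\bX\in[-1,1]^d$.

We use exponential weights on a finite set of tests, so that the weights can be computed exactly. Fix a degree $k\geq1$ and let $\G=\{0,1/n,\dots,1\}$. Let $\T$ be the family of functions
\[
T(\bx,z)=\pm\,\chi(\bx)\,\one\{z\leq c\},
\]
where $c\in\G$ and $\chi$ is a product of at most $k$ factors $\phi_l(x_j)$, possibly none. Then $|\T|\leq2(n+1)(dM+1)^k$.

Given $W\colon\R^d\times\G\to[-1,1]$, define a distribution $Q_W(\cdot|\bx)$ on $\G$ as follows. If $W(\bx,0)\leq0$, it is the point mass at $0$. Otherwise, if $W(\bx,1)\geq0$, it is the point mass at $1$. In the remaining case, take the first $z\in\G$ with $W(\bx,z)>0\geq W(\bx,z+1/n)$, and weight $z$ and $z+1/n$ so that $W(\bx,\cdot)$ has mean zero.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}\small
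\textbf{Algorithm 1.} \emph{Input}: the sample, a degree $k$, a confidence parameter $\varepsilon\in(0,1)$.
\begin{enumerate}
\item Let $\lambda=\sqrt{2\log|\T|/n}$. For $i=1,\dots,n$, define
\begin{gather*}
\hat\rho_i(T)\propto\exp\Big(\lambda\sum_{j<i}G_j(T)\Big),\qquad W_i=\sum_{T\in\T}\hat\rho_i(T)\,T,\\
G_i(T)=\int(Y_i-z)\,T(\bX_i,z)\,Q_{W_i}(\dd z|\bX_i).
\end{gather*}
\item Let $\hat p(\bx,\cdot)$ be the quantile function of $\frac1n\sum_{i=1}^nQ_{W_i}(\cdot|\bx)$.
\item Order $\R^d$ lexicographically and cut it into cells: the points $\bX_1,\dots,\bX_n$ and the open intervals that they leave. A candidate is the function $\bx\mapsto\hat p(\bx,\upsilon_{\mathrm{cell}(\bx)})$, with an independent uniform seed $\upsilon$ for each cell.
\item Draw $\lceil(n+1)\log(4/\varepsilon)\rceil$ candidates. Return one, $\hat s$, with the smallest empirical ranking risk on the last $n$ observations.
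\end{enumerate}
\end{minipage}}
\end{center}

Steps 1 and 2 produce the randomized forecast $\hat p=\hat p(\bX,\upsilon)$, where $\upsilon$ is an independent uniform variable. Steps 3 and 4 turn it into an ordinary scoring function, which is in general not additive. Computing $\hat s$, or evaluating it at a point, takes $(dM+1)^k$ times a fixed polynomial in $n$, $k$ and $\log(1/\varepsilon)$ operations. Put
\[
\psi_n=\sqrt{\frac{k\log(dM+1)+\log(n/\varepsilon)}{n}}.
\]

\begin{lemma}\label{L:alg}
There is an absolute constant $C$ such that, for any $\PP$, with probability at least $1-\varepsilon$,
\[
\max_{T\in\T}\E\left[(Y-\hat p)\,T(\bX,\hat p)\right]\leq C\psi_n
\qquad\text{and}\qquad
L(\hat s)\leq L(\hat p)+C\psi_n .
\]
Here expectations and risks are conditional on the sample.
\end{lemma}

\section{Oracle inequalities}\label{S:theory}

Our two assumptions involve only the law of the pair $(s(\bX),Y)$.

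\begin{cond}[Curvature]\label{A:curv}
For some $\kappa\in(0,1]$ and $\gamma\geq1$, we have $g(v)-g(u)\geq\kappa(v-u)^\gamma$ for all $0<u<v<1$.
\end{cond}

In other words, the ROC curve of $s$ is concave, and $\sup_z\PP[|g(U)-z|\leq t]=O(t^{1/\gamma})$. This is a low noise condition of the type used in \cite{CR11}, placed on the calibrated competitor and not on $\eta$.

Let $r\geq2$ be an integer. Call an increasing function on a compact interval $I$ \emph{$r$-regular} if it belongs to $C^r(I)$, its derivative has finitely many zeros, the function is $C^\infty$ near each of them, and each has finite order. Derivatives at the ends of $I$ are one-sided.

\begin{cond}[Smoothness]\label{A:smooth}
The score $s(\bX)$ lies in a compact interval $I$ on which $F$ is $r$-regular, for some $r\geq1+3\gamma$.
\end{cond}

For $\gamma=1$, a positive $C^3$ density on $I$ is enough. Zeros are allowed because sums have vanishing densities at the ends of their range. For example, let $s$ be a sum of $J\geq r+1$ smooth components with nonvanishing derivatives, and let the $J$ active covariates have a smooth positive density on a box. Inclusion--exclusion over the vertices of the box writes $F(y)$ as a sum of terms $(y-y_v)_+^JA_v(y)$ with $A_v$ smooth. The density is positive inside $I$ and vanishes to order $J-1$ at its ends. So $F$ is $r$-regular.

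The following deterministic statement is the core of the paper.

\begin{theo}\label{T1}
Let $s$ satisfy Assumptions \ref{A:curv} and \ref{A:smooth}. There are an integer $k_0$ and a constant $C$, depending only on $\kappa$, $\gamma$ and $F$, such that every forecast $p$ satisfies
\[
L(p)\leq L(s)+C\,\Delta_{k_0}(p,s).
\]
\end{theo}

There is no approximation term, although $k_0$ is fixed and $F$ is not a polynomial. In particular, a forecast with $\Delta_{k_0}(p,s)=0$ has an AUC at least as large as that of $s$.

\subsection{Sparse additive scoring functions}

\begin{theo}\label{T2}
For any $\PP$, the following holds with probability at least $1-\varepsilon$. For every $\theta$ such that $s_\theta$ satisfies Assumptions \ref{A:curv} and \ref{A:smooth} with $k_0\leq k$,
\[
L(\hat s)\leq L(s_\theta)+C\sqrt{\frac{k\log(dM+1)+\log(n/\varepsilon)}{n}},
\]
where $C$ depends only on $\kappa$, $\gamma$, $F$ and $\|\theta\|_1$.
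\end{theo}

Sparsity enters through $\|\theta\|_1$. No restricted eigenvalue condition is needed, and nothing is required of the other elements of the model.

The constants are uniform over H\"older classes. For $\beta\geq1$, let $\cR(\kappa,\gamma,\beta,\Lambda)$ be the set of pairs $(\PP,\theta)$ such that $\|\theta\|_1\leq\Lambda$, $s_\theta$ satisfies Assumption \ref{A:curv}, and $s_\theta(\bX)$ lies in a compact interval $I$ on which
\[
F'\geq1/\Lambda\qquad\text{and}\qquad\|F\|_{C^\beta(I)}\leq\Lambda .
\]
If $\beta>\lceil1+3\gamma\rceil$, then $k_0$ and $C$ depend only on $(\kappa,\gamma,\beta,\Lambda)$; see Lemma \ref{L:approx}. On such a class Algorithm 1 runs in polynomial time. In high dimension its rate cannot be improved, even with unlimited computation.

\begin{theo}\label{T3}
Consider the linear case, and let $\beta,\gamma\geq1$. There are positive constants $\Lambda$, $c$ and $n_0$ such that, for $n_0\leq n\leq d\leq e^n$ and any estimator $\tilde s$,
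\[
\sup_{(\PP,\theta)\in\cR(1/4,\gamma,\beta,\Lambda)}\PP\left[L(\tilde s)\geq L(s_\theta)+c\sqrt{\frac{\log d}{n}}\right]\geq\frac12 .
\]
\end{theo}

\subsection{Sobolev classes and kernels}

\begin{coro}\label{C1}
Let $(\phi_l)_{l\geq1}$ be bounded by one, and let $s(\bx)=\sum_{j\in S^\star}\sum_{l\geq1}\theta_{jl}\phi_l(x_j)$, where $\sum_ll^{2\tau}\theta_{jl}^2\leq\Lambda$ for each $j$ and $\tau>1/2$. Suppose that $s$ satisfies Assumptions \ref{A:curv} and \ref{A:smooth}. Run Algorithm 1 with $k\geq k_0$ and $M=\lceil n^{1/(2\tau-1)}\rceil$. With probability at least $1-\varepsilon$,
\[
L(\hat s)\leq L(s)+C\sqrt{\frac{k\log(dn)+\log(1/\varepsilon)}{n}},
\]
where $C$ depends only on $\kappa$, $\gamma$, $F$, $\tau$, $\Lambda$ and $|S^\star|$.
\end{coro}

The Sobolev bounds of \cite{GR18} assume that $\eta$ itself has this additive form. Their rate is $n^{-\tau/(2\tau+1)}$, and is faster under a margin condition. In Corollary \ref{C1}, $\eta$ may be discontinuous and may depend on all the covariates.

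For competitors with a bounded Hilbert norm, the degree disappears from the algorithm.

\begin{theo}\label{T4}
Let $K$ be a measurable positive definite kernel with $K(\bx,\bx)\leq1$ and separable reproducing kernel Hilbert space $\cH$. There is an estimator $\hat s$, depending only on the sample, $K$ and $\varepsilon$, whose running time is a fixed polynomial in $n$, $d$ and $\log(1/\varepsilon)$, with the following property. With probability at least $1-\varepsilon$, for every $s\in\cH$ satisfying Assumptions \ref{A:curv} and \ref{A:smooth},
\[
L(\hat s)\leq L(s)+C\sqrt{\frac{\log(n/\varepsilon)}{n}},
\]
where $C$ depends only on $\kappa$, $\gamma$, $F$ and $\|s\|_\cH$.
\end{theo}

\subsection{Estimating the probabilities}

A simpler form of the argument applies to the squared loss. It needs no curvature and no smoothness of the distribution.

\begin{theo}\label{T5}
Let $I$ be a compact interval and let $\sigma\colon I\to[0,1]$ be of class $C^2$ with $\sigma'>0$. There are $k_0$ and $C$, depending only on $\sigma$, such that for any $\PP$, any $s$ with $s(\bX)\in I$ and any forecast $p$,
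\[
\E(Y-p)^2\leq\E\big(Y-\sigma(s(\bX))\big)^2+C\,\Delta_{k_0}(p,s).
\]
Consequently, the mean forecast $\bar p(\bx)=\int_0^1\hat p(\bx,\upsilon)\,\dd\upsilon$ matches the squared error of $\sigma\circ s$ up to the remainders of Theorems \ref{T2} and \ref{T4}, with constants depending only on $\sigma$ and on the norm of $s$. For fixed $I$ and $\beta>2$, the constants are uniform over links with $\sigma'\geq1/\Lambda$ and $\|\sigma\|_{C^\beta(I)}\leq\Lambda$.
\end{theo}

The link is not known to the algorithm. For smooth links, this replaces the constant factor of \cite{GGKS23} by one.

\section{Computational limits}\label{S:hard}

Sharp oracle inequalities at the rate $n^{-1/2}$ need neither curvature nor smoothness when computation is free \cite{CLV08}. We now show that both are needed in polynomial time. We use the standard assumption that learning parities with noise is hard \cite{BFKL93}.

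\begin{cond}[LPN]\label{A:lpn}
Let $w$ be uniform on $\{0,1\}^N$. Consider independent pairs $(\bA,B)$ with $\bA$ uniform on $\{0,1\}^N$. In the planted case, $B$ is $\langle\bA,w\rangle\bmod2$, flipped with probability $1/4$. In the null case, $B$ is an independent fair bit. No algorithm running in time polynomial in $N$ distinguishes the two cases with constant advantage.
\end{cond}

An \emph{efficient learner} takes an accuracy $\delta$, draws samples, and returns a predictor whose risk exceeds that of the competitor by at most $\delta$, with probability at least $2/3$. Both the learner and the predictor must run in time polynomial in $d$ and $1/\delta$. In this section time is counted in bit operations, and real inputs are read bit by bit.

\begin{theo}\label{T6}
Consider the linear case under Assumption \ref{A:lpn}.
\begin{enumerate}
\item[(i)] If $\gamma\geq1$ and $1\leq\beta<1+\gamma$, there are $\kappa$ and $\Lambda$ such that no efficient learner exists for the ranking risk on $\cR(\kappa,\gamma,\beta,\Lambda)$.
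\item[(ii)] If $1\leq\beta<2$, there are $I$ and $\Lambda$ such that no efficient learner exists for the squared loss against the competitors $\sigma\circ s_\theta$ with $\|\theta\|_1\leq2$, $s_\theta(\bX)\in I$, $\sigma'\geq1/2$ and $\|\sigma\|_{C^\beta(I)}\leq\Lambda$.
\end{enumerate}
\end{theo}

With $\gamma=1$, part (i) shows that curvature alone is not enough. With $\gamma$ large, it shows that no fixed number of derivatives is enough if the ROC curve is merely strictly concave. The smoothness required therefore grows linearly with $\gamma$, as in Assumption \ref{A:smooth}. Part (ii) and Theorem \ref{T5} place the threshold for the squared loss exactly at $\beta=2$.

\section{Conclusion}\label{S:conclusion}

In a misspecified high dimensional model, the AUC of a scoring function with a curved ROC curve and a smooth score distribution can be matched in polynomial time, at the minimax rate. Table \ref{tab} summarizes the results.

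\begin{table}[h]
\centering\small
\caption{Results for competitors of smoothness $\beta$ and curvature exponent $\gamma$.}\label{tab}
\medskip
\begin{tabular}{llll}
Result & Risk & Condition & Conclusion\\ \hline
Theorems \ref{T2} and \ref{T4} & ranking & $\beta>\lceil1+3\gamma\rceil$ & sharp inequality in polynomial time\\
Theorem \ref{T3} & ranking & any $\beta$ & the rate $\sqrt{\log d/n}$ cannot be improved\\
Theorem \ref{T6}(i) & ranking & $\beta<1+\gamma$ & no efficient learner, under LPN\\
Theorem \ref{T5} & squared & $\beta>2$ & sharp inequality in polynomial time\\
Theorem \ref{T6}(ii) & squared & $\beta<2$ & no efficient learner, under LPN
\end{tabular}
\end{table}

We have not determined the exact smoothness threshold for ranking: for $\gamma=1$ it lies between $2$ and $4$. We do not obtain rates faster than $n^{-1/2}$ in low dimension. Finally, the degree and the constants given by the proof are large, so the results establish tractability and make no claim about practical performance.

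\section{Proofs}\label{S:proof}

Theorem \ref{T1} rests on two lemmas. The first gives polynomials of fixed degree with a small \emph{relative} error.

\begin{lemma}\label{L:approx}
Let $F$ be $r$-regular on $I$ and let $\omega>0$. There are an integer $k_0$ and functions $c_0,\dots,c_{k_0}\in C^1(I)$ such that the polynomials $P_t(y)=\sum_jc_j(t)y^j$ satisfy
\[
|F(y)-P_t(y)|\leq\omega\,|F(y)-F(t)|^r\qquad\text{for all }y,t\in I.
\]
If $I\subset[-\Lambda,\Lambda]$, $|I|\geq1/\Lambda$, $F'\geq1/\Lambda$ and $\|F\|_{C^\beta(I)}\leq\Lambda$ for some $\beta>r$, then $k_0$ and the norms $\|c_j\|_{C^1}$ are bounded in terms of $(\omega,r,\beta,\Lambda)$.
\end{lemma}

\begin{proof}
Let $y_i$ be the zeros of $F'$, with orders $m_i$. The ratio $F'(y)/\prod_i(y-y_i)^{m_i}$ extends to a continuous function with no zero on $I$. Hence a nonzero multiple $A$ of this product satisfies $0\leq A\leq F'$ on $I$.

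Let $H_0$ be a polynomial with the same derivatives of orders $0,\dots,rm_i-1$ as $F^{(r)}$ at each $y_i$. Then $(F^{(r)}-H_0)/A^r$ extends continuously to $I$. For any $\omega'>0$, the Weierstrass theorem gives a polynomial $H_1$ within $\omega'$ of this function. Choose a polynomial $\Pi$ with $\Pi^{(r)}=H_0+A^rH_1$. Then
\[
|(F-\Pi)^{(r)}|\leq\omega'A^r\quad\text{on }I.
\]
Define $P_t$ as $\Pi$ plus the Taylor polynomial of order $r-1$ of $F-\Pi$ at $t$. Its degree is bounded independently of $t$, and its coefficients are $C^1$ in $t$. If $J$ is the interval between $t$ and $y$, Taylor's formula gives
\[
|F(y)-P_t(y)|\leq\omega'\Big(|J|\max_JA\Big)^r .
\]
By equivalence of norms on polynomials of a given degree, and an affine change of variable,
\[
|J|\max_JA\leq C_A\int_JA\leq C_A|F(y)-F(t)|,
\]
where $C_A$ depends only on the degree of $A$. Take $\omega'=\omega C_A^{-r}$.

For the last statement, take $A=1/\Lambda$ and $H_0=0$. The functions $F^{(r)}$ are uniformly bounded and equicontinuous, so $H_1$ can be a Bernstein polynomial with bounded degree and coefficients. Take all integration constants in $\Pi$ equal to zero.
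\end{proof}

Let $V=R_p$ be the rank of a forecast. If labels were drawn according to $p$, the forecast would rank better than $s$ by $2S$, where
\[
S=\E[p\,(V-U)].
\]
The second lemma shows that $S$ controls the distance between the two ranks. This would be false without calibration, since $S=0$ for a constant forecast.

\begin{lemma}\label{L:rigid}
Let $s$ satisfy Assumption \ref{A:curv}, and put $r_0=1+3\gamma$. Suppose that
\begin{equation}\label{eq:local}
\left|\E\left[(Y-p)(U-m)\,\one\{V\in J\}\right]\right|\leq b
\end{equation}
for every interval $J\subset[0,1]$ with midpoint $m$. Then $S\geq0$ and
\[
\E|U-V|^{r_0}\leq C_0\,(S+b),
\]
where $C_0$ depends only on $\kappa$ and $\gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1: a formula for $S$.} For $t\in[0,1]$, let $E_t$ be the event that exactly one of $U$ and $V$ exceeds $t$, and put $\Psi(t)=\E[|U-t|\one_{E_t}]$. Since $U$ and $V$ have the same law,
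\[
\E[(V-U)\one\{V>t\}]=\E[(U-t)_+-(U-t)\one\{V>t\}]=\Psi(t).
\]
Let $\nu$ be the law of $p$ and let $t(z)=\nu((-\infty,z])$. Almost surely, $p>z$ if and only if $V>t(z)$. As $p=\int_0^1\one\{p>z\}\,\dd z$ and $\Psi(0)=\Psi(1)=0$,
\begin{equation}\label{eq:S}
S=\int_\R\Psi(t(z))\,\dd z\geq0 .
\end{equation}
Moreover $\PP[|U-t|\leq x]\leq2x$, so
\begin{equation}\label{eq:flux}
\Psi(t)\geq\int_0^\infty(\PP[E_t]-2x)_+\,\dd x=\tfrac14\PP[E_t]^2 .
\end{equation}

Put $a=\kappa/(8(2+\gamma))$. For each value $z$ of $p$, define
\[
H(z)=\max\left\{h\geq0\colon\nu([z-ah^\gamma,z+ah^\gamma])\geq h\right\}.
\]
The maximum is attained because the left side of the inequality is nondecreasing in $h$, and $0<H(z)\leq1$. Informally, $H(z)$ is the length of the nearly straight piece of the ROC curve of $p$ around the level $z$.
\medskip

\emph{Step 2: large displacements.} Let $x=|U-V|/2$ and suppose that $x>H(p)$. Then $\nu([p-ax^\gamma,p+ax^\gamma])<x$. If $U>V$, every $z\in[p,p+ax^\gamma]$ satisfies $V\leq t(z)<V+x$. If $U<V$, every $z\in[p-ax^\gamma,p)$ satisfies $V-x<t(z)<V$, almost surely. In both cases, for $z$ in a set of length $ax^\gamma$, the event $E_{t(z)}$ occurs and $|U-t(z)|\geq x$. Thus
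\[
\int_\R|U-t(z)|\one_{E_{t(z)}}\,\dd z\geq ax^{1+\gamma}\geq ax^{r_0}.
\]
Taking expectations and using \eqref{eq:S},
\begin{equation}\label{eq:large}
\E|U-V|^{r_0}\leq2^{r_0}\left(S/a+\E H(p)^{r_0}\right).
\end{equation}

\emph{Step 3: a long straight piece contributes to $S$.} Call a value $z_0$ of $p$ \emph{heavy} if $h=H(z_0)$ satisfies $ah^{2+\gamma}\geq2b$. We claim that in this case
\begin{equation}\label{eq:window}
\int_{|z-z_0|\leq2ah^\gamma}\Psi(t(z))\,\dd z\geq\frac{a^3}{8}\,h^{r_0+1}.
\end{equation}
Fix $y\in(ah^\gamma,2ah^\gamma)$. Put $t_\pm=t(z_0\pm y)$ and $\Sigma=\Psi(t_-)+\Psi(t_+)$. Let $J=(t_-,t_+]$ have length $\ell$ and midpoint $m$. By the definition of $H$, $\ell\geq h$. Assumption \ref{A:curv} gives
\begin{equation}\label{eq:signal}
\E[(Y-z_0)(U-m)\one\{U\in J\}]=\int_0^{\ell/2}x\,\big(g(m+x)-g(m-x)\big)\,\dd x\geq2a\ell^{2+\gamma}.
\end{equation}
We compare this with \eqref{eq:local}. On $\{V\in J\}$ we have $|p-z_0|\leq2a\ell^\gamma$. If exactly one of $U$ and $V$ lies in $J$, then $E_{t_-}$ or $E_{t_+}$ occurs. Therefore
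\[
\big|(Y-z_0)\one\{U\in J\}-(Y-p)\one\{V\in J\}\big|\leq2a\ell^\gamma\one\{U\in J\}+\one_{E_{t_-}}+\one_{E_{t_+}} .
\]
Multiply by $|U-m|$ and take expectations. The first term on the right contributes $a\ell^{2+\gamma}/2$. For the other two, use $|U-m|\leq\ell/2+|U-t_\pm|$ and \eqref{eq:flux}. They contribute at most
\[
\sum_\pm\left(\ell\sqrt{\Psi(t_\pm)}+\Psi(t_\pm)\right)\leq\ell\sqrt{2\Sigma}+\Sigma .
\]
Since $b\leq a\ell^{2+\gamma}/2$, inequalities \eqref{eq:local} and \eqref{eq:signal} yield
\[
a\ell^{2+\gamma}\leq\ell\sqrt{2\Sigma}+\Sigma .
\]
If $\Sigma<a^2\ell^{2+2\gamma}/8$, the right side is less than $\frac58a\ell^{2+\gamma}$, because $a,\ell\leq1$. Hence $\Sigma\geq a^2h^{2+2\gamma}/8$. Integrating over $y$ proves \eqref{eq:window}.
\medskip

\emph{Step 4: covering.} Go through the heavy values in decreasing order of $H$. Select a value if its window of integration in \eqref{eq:window} is disjoint from the windows already selected. Let $z_i$ be the selected values and $h_i=H(z_i)$. By \eqref{eq:S} and \eqref{eq:window},
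\[
\sum_ih_i^{r_0+1}\leq8S/a^3 .
\]
For every heavy $z$ there is an $i$ with $H(z)\leq h_i$ and $|z-z_i|\leq4ah_i^\gamma\leq a(4h_i)^\gamma$. By maximality of $h_i$, the values within $a(4h_i)^\gamma$ of $z_i$ have mass less than $4h_i$. A value that is not heavy satisfies $H^{r_0}\leq H^{2+\gamma}<2b/a$. It follows that
\[
\E H(p)^{r_0}\leq\frac{2b}{a}+4\sum_ih_i^{r_0+1}\leq\frac{2b}{a}+\frac{32S}{a^3}.
\]
With \eqref{eq:large}, this proves the lemma with $C_0=33\cdot2^{r_0}a^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Apply Lemma \ref{L:approx} with $\omega=1/(2C_0)$. This fixes $k_0$ and the functions $c_j$, independently of the forecast. Write $\Delta=\Delta_{k_0}(p,s)$, $\xi=Y-p$ and $D=\E|U-V|^{r_0}$.

For $v\in[0,1]$, the conditional probability of $\{V\leq v\}$ given $(\bX,Y,p)$ is a convex combination of two indicators $\one\{p\leq c\}$. Hence $|\E[\xi s(\bX)^j\one\{V\leq v\}]|\leq\Delta$ for $j\leq k_0$. Integrating by parts, any function $\varphi$ of bounded variation on $[0,1]$ satisfies
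\begin{equation}\label{eq:bv}
\left|\E[\xi\,s(\bX)^j\varphi(V)]\right|\leq\big(\|\varphi\|_\infty+\mathrm{TV}(\varphi)\big)\Delta .
\end{equation}
Since $r\geq r_0$, Lemma \ref{L:approx} at $t=F^{-1}(V)$ gives
\[
\Big|U-\sum_jc_j(F^{-1}(V))\,s(\bX)^j\Big|\leq\omega|U-V|^{r_0}.
\]
The functions $c_j\circ F^{-1}$ have bounded variation, because $F^{-1}$ is monotone. Apply \eqref{eq:bv} to their products with $\one_J$, to $m\one_J$ and to the identity. As $|\xi|\leq1$, we obtain a constant $C_1$, depending only on the $c_j$, such that \eqref{eq:local} and the inequality $|\E[\xi(U-V)]|\leq b$ both hold with
\[
b=C_1\Delta+\omega D .
\]
Lemma \ref{L:rigid} now gives $b\leq C_1\Delta+(S+b)/2$, that is, $b\leq2C_1\Delta+S$. By \eqref{eq:rank},
\[
\tfrac12\big(L(p)-L(s)\big)=\E[Y(U-V)]=\E[\xi(U-V)]-S\leq b-S\leq2C_1\Delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:alg}]
In each of the three cases defining $Q_W$,
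\[
\int(y-z)W(\bx,z)\,Q_W(\dd z|\bx)\leq1/n\qquad\text{for }y\in\{0,1\}.
\]
Hence $\sum_T\hat\rho_i(T)G_i(T)\leq1/n$. The gains $G_i(T)$ lie in $[-1,1]$, so the regret bound for exponential weights \cite[Theorem 2.2]{CL06} gives
\[
\max_T\sum_{i=1}^nG_i(T)\leq1+\sqrt{2n\log|\T|}.
\]
The average over $i$ of the conditional expectation of $G_i(T)$ given the first $i-1$ observations is $\E[(Y-\hat p)T(\bX,\hat p)]$. The Azuma--Hoeffding inequality and a union bound prove the first claim, with probability at least $1-\varepsilon/4$.

Lexicographic intervals form a class of VC dimension two. So, with probability at least $1-\varepsilon/4$, every open cell has mass at most $C\psi_n$. Compare the loss of a candidate on a pair $(\bX,\bX')$, averaged over the seeds, with that of $\hat p$. If the two points lie in different cells, their seeds are independent and the losses agree. If $\bX=\bX'$, the labels are exchangeable and the expected loss does not depend on the scores. The remaining pairs have probability at most $C\psi_n$. The mean risk of a candidate is therefore at most $L(\hat p)+C\psi_n$.

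Risks lie in $[0,1]$. By Markov's inequality, a candidate exceeds the mean risk by at most $1/n$ with probability at least $1/(n+1)$. Thus one of the candidates drawn does so, with probability at least $1-\varepsilon/4$. Finally, by Hoeffding's inequality for $U$-statistics and a union bound, all the empirical risks in Step 4 are within $C\psi_n$ of the true risks, with probability at least $1-\varepsilon/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2} and Corollary \ref{C1}]
For $j\leq k_0$, the function $s_\theta^j$ is a combination of products $\chi$ whose coefficients have $\ell^1$ norm at most $\|\theta\|_1^j$. On the event of Lemma \ref{L:alg},
\[
\Delta_{k_0}(\hat p,s_\theta)\leq C\max(1,\|\theta\|_1)^{k_0}\psi_n .
\]
Theorem \ref{T1} and the second claim of Lemma \ref{L:alg} give Theorem \ref{T2}.

For the corollary, let $s_M$ be the truncation of $s$ to $l\leq M$. By the Cauchy--Schwarz inequality, $\|\theta\|_1\leq C$ and $\|s-s_M\|_\infty\leq CM^{1/2-\tau}\leq Cn^{-1/2}$. Hence $\Delta_{k_0}(\hat p,s)\leq\Delta_{k_0}(\hat p,s_M)+Cn^{-1/2}$. Apply Theorem \ref{T1} to $s$.
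\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $X_1$ be uniform on $[-1,1]$, and let $X_j=(1-X_1^2)e_j$ for $j\geq2$, with independent random signs $e_j$. For $A\subset\{2,\dots,d\}$ of size $m$, put
\[
s_A(\bx)=x_1+\frac1{4m}\sum_{j\in A}x_j,\qquad\eta_A=\frac12+\frac{s_A}{4}.
\]
Given the signs, the score is the image of $X_1$ under $t\mapsto t+\vartheta(1-t^2)$ for some $|\vartheta|\leq1/4$. This map is a bijection of $[-1,1]$ with derivative in $[1/2,3/2]$. So the score has a density with values in $[1/3,1]$, and each derivative of this density is bounded independently of $m$. Its distribution function $F$ does not depend on $A$, and $g'\geq1/4$. All these pairs belong to $\cR(1/4,\gamma,\beta,\Lambda)$ for a suitable $\Lambda$.

Let $U_A=F(s_A(\bX))$, and let $R$ be the rank of any scoring function. Since $g(u)-u/4$ is nondecreasing, \eqref{eq:rank} and the rearrangement inequality show that the excess risk over $s_A$ is
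\[
2\E[g(U_A)(U_A-R)]\geq\tfrac12\E[U_A(U_A-R)]=\tfrac14\E(U_A-R)^2 .
\]
For $m\leq(d-1)/8$, there are $\exp(cm\log(d/m))$ sets $A$ with pairwise symmetric differences of size at least $m/2$ \cite[Lemma 4.10]{Mas07}. For two of them, $\E(s_A-s_{A'})^2$ is of order $1/m$. Hence $\E(U_A-U_{A'})^2\geq c/m$, and the Kullback--Leibler divergence between the two samples is at most $Cn/m$.

Take $m=\lceil C'\sqrt{n/\log d}\rceil$ with $C'$ large. For large $n\leq d$ we have $\log(d/m)\geq\frac13\log d$. By Fano's lemma, for some $A$ the rank of $\tilde s$ satisfies $\E(U_A-R)^2\geq c/(4m)$ with probability at least $1/2$. Since $\log d\leq n$, the quantity $1/m$ is of order $\sqrt{\log d/n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
As in \cite{SSS11}, let $K'=1/(2-K)=\sum_{j\geq0}2^{-j-1}K^j$, with space $\cH'$. Then $K'(\bx,\bx)\leq1$ and $\|s^j\|_{\cH'}\leq2^{(j+1)/2}\|s\|_\cH^j$.

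In round $i$ of Algorithm 1, replace $\T$ by the $n+1$ tests $h_{i,c}(\bx)\one\{z\leq c\}$, and put the exponential weights on the index $c\in\G$. Here $h_{1,c}=0$, and $h_{i+1,c}$ is the projection of $h_{i,c}+n^{-1/2}\Gamma_{i,c}$ on the unit ball of $\cH'$, where
\[
\Gamma_{i,c}=K'(\bX_i,\cdot)\int(Y_i-z)\one\{z\leq c\}\,Q_{W_i}(\dd z|\bX_i).
\]
The gain of the index $c$ is $\langle h_{i,c},\Gamma_{i,c}\rangle$, and $\|\Gamma_{i,c}\|_{\cH'}\leq1$. Projected online gradient ascent has regret at most $\sqrt n$ on the unit ball \cite{Zin03}. As in Lemma \ref{L:alg}, for every $c$,
\[
\Big\|\sum_i\Gamma_{i,c}\Big\|_{\cH'}\leq\sqrt n+\sum_i\langle h_{i,c},\Gamma_{i,c}\rangle\leq\sqrt n+1+\sqrt{2n\log(n+1)} .
\]
A Hilbert-valued martingale with $n$ increments of norm at most $2$ has norm larger than $t$ with probability at most $2e^{-t^2/(8n)}$ \cite[Theorem 3.5]{Pin94}. By a union bound over $c$, with probability at least $1-\varepsilon/4$,
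\[
\left|\E[(Y-\hat p)h(\bX)\one\{\hat p\leq c\}]\right|\leq C\|h\|_{\cH'}\sqrt{\log(n/\varepsilon)/n}\qquad\text{for all }h\in\cH',\ c\in\G .
\]
Take $h=s^j$ and apply Theorem \ref{T1}. Steps 3 and 4, and their analysis, are unchanged. Each $h_{i,c}$ is a combination of the functions $K'(\bX_j,\cdot)$ with $j<i$, which gives the running time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
Apply Lemma \ref{L:approx} to $\sigma$, with $r=2$ and $\omega=1/2$. Let $t\in I$ be such that $\sigma(t)$ is the point of $\sigma(I)$ closest to $p$. Then $t$ is a monotone function of $p$. With $Z=\sigma(s(\bX))$, we have $|Z-P_t(s(\bX))|\leq\frac12(Z-p)^2$. Hence
\begin{align*}
\E(Y-p)^2-\E(Y-Z)^2&=2\E[(Y-p)(Z-p)]-\E(Z-p)^2\\
&\leq2\E\big[(Y-p)\big(P_t(s(\bX))-p\big)\big].
\end{align*}
Since $p$ is a monotone function of $V$, \eqref{eq:bv} bounds this by $C\Delta_{k_0}(p,s)$. By Jensen's inequality, the squared error of $\bar p$ is at most that of $\hat p$. The required bounds on $\Delta_{k_0}(\hat p,s)$ were obtained in the proofs of Theorems \ref{T2} and \ref{T4}.
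\end{proof}

\begin{proof}[Proof of Theorem \ref{T6}]
We may take $\beta$ and $\gamma$ rational, by passing to a smaller class. The distributions below can then be sampled to any polynomial precision. We assume that $N$ is large and that $w$ has at least two nonzero entries, which fails with exponentially small probability. The parity $\chi=(-1)^{\langle\bA,w\rangle}$ is then orthogonal to all affine functions of $\bA$.
\medskip

\emph{(i) Construction.} Let $\ell=N^{-J}$, where $J$ is an integer with $J(1+\gamma-\beta)>1+\gamma$. Put $m=\ell^{\gamma+3}$ and $h=(N+1)\ell$, so that $h^{1+\gamma}=o(\ell^\beta)$ and $m=o(\ell^\beta)$. An observation in dimension $d=N+2$ comes from one of two populations.
\begin{itemize}
\item With probability $1-m$, set $\bX=(Z,0,\dots,0)$. Here $Z$ has density $f_1$ on $[-1,1]$ and $\PP[Y=1|Z]=g_1(Z)$, where
\[
f_1(t)=\tfrac12+\tfrac14\ell^{\beta-1}\cos(\pi t/\ell),\qquad
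g_1(t)=\tfrac12+\tfrac18\left(\operatorname{sign}(t)|t|^\gamma+\ell^{\gamma-1}t\right).
\]
\item With probability $m$, take a pair $(\bA,B)$ and set $\bX=(\ell\tau,\bA,1)$ and $Y=1-B$. Here $\tau$ is independent, with a fixed $C^\infty$ density on $\R$ supported in $[1/4,3/4]$.
\end{itemize}
The competitor is $s(\bx)=x_1+\ell\sum_jw_jx_{j+1}$. Its coefficients have $\ell^1$ norm at most $2$. On the second population it equals $Z_2=\ell(\tau+\langle\bA,w\rangle)\in[0,h]$.
\medskip

\emph{The planted distribution belongs to the class.} The distribution function of $Z$ is
\[
F_1(t)=\frac{t+1}{2}+\frac{\ell^\beta}{4\pi}\sin(\pi t/\ell),
\]
which has bounded $C^\beta$ norm. Let $f_2$ be the density of $Z_2$, and let $g_2$ be the probability of $Y=1$ given $Z_2$ in the second population. Both $f_2$ and $f_2g_2$ are combinations of translates of the density of $\ell\tau$, with total weight at most one. Their $j$-th derivatives are therefore $O(\ell^{-1-j})$. So the score has density $f=(1-m)f_1+mf_2$ with values in $[1/8,1]$ on $[-1,1]$, and $\|F\|_{C^\beta}=O(1)$.

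Next, $\PP[Y=1|s(\bX)=t]=g_1(t)+e(t)$ with $e=mf_2(g_2-g_1)/f$. We have $|e'|=O(m\ell^{-2})\leq\ell^{\gamma-1}/8$, which the linear term of $g_1$ absorbs. For $t<t'$, the increment of $g_1+e$ is thus at least $2^{-2-\gamma}(t'-t)^\gamma$. As $f\leq1$, Assumption \ref{A:curv} holds with $\kappa=2^{-2-\gamma}$.
\medskip

\emph{The gap in risk.} Write $L_0$ and $L_w$ for the null and planted risks. In the null case, the optimal score equals $Z$ on the first population and $0$ on the second. Call its risk $L_0^\star$. The excess risk of a score is the mean of $|\eta(\bX)-\eta(\bX')|$ over the pairs that it misorders \cite{CLV08}. A pair misordered by $s$ has one point in the second population, and the other in the first with $Z\in[0,h]$. Hence
\[
L_0(s)\leq L_0^\star+O(mh^{1+\gamma}).
\]
The two cases have the same law of $\bX$, and $\E Y=1/2$ in both. In the second population, planting changes the regression function from $1/2$ to $1/2+\chi/4$. Also $F=F_1+O(m)$ and $\sin(\pi Z_2/\ell)=\chi\sin(\pi\tau)$. By \eqref{eq:rank},
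\[
L_0(s)-L_w(s)=\frac m2\,\E[\chi F(Z_2)]=\frac{m\ell^\beta}{8\pi}\,\E\sin(\pi\tau)+O(m^2).
\]
Therefore $L_w(s)\leq L_0^\star-3\delta$, where $\delta=cm\ell^\beta$ is the inverse of a polynomial in $N$.

Run an efficient learner with accuracy $\delta$, stopping it and its output if they exceed their time bounds. Estimate the risk of the output on fresh observations, and estimate $L_0^\star$ by simulation, each to within $\delta/3$. In the null case the risk is at least $L_0^\star$. In the planted case it is at most $L_0^\star-2\delta$ with probability at least $2/3$. This distinguishes the two cases and contradicts Assumption \ref{A:lpn}.
\medskip

\emph{(ii)} Let $\ell=N^{-J}$, where $J$ is an integer with $J(2-\beta)>2$. Let $\bX=(Z,\bA)$, with $Z$ independent and uniform on $[1/4,3/4]$. Draw $Y$ with mean $Z+\frac14(-1)^B\sin(\pi Z/\ell)$. In the null case, the best predictor is $Z$. In the planted case, with $s(\bX)=Z+\ell\langle\bA,w\rangle$,
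\[
\eta(\bX)=Z+\tfrac18\sin(\pi s(\bX)/\ell).
\]
Take $\sigma(y)=y+\frac18\ell^\beta\sin(\pi y/\ell)$ on $I=[1/4,7/8]$. It has bounded $C^\beta$ norm and $\sigma'\geq1/2$. Since $\chi$ is orthogonal to $\langle\bA,w\rangle$,
\[
\E\big(Y-\sigma(s(\bX))\big)^2-\E(Y-Z)^2=-\frac{\ell^\beta}{32}\,\E\sin^2(\pi Z/\ell)+O(N^2\ell^2)\leq-c\,\ell^\beta .
\]
Comparing the output of a learner with the predictor $Z$ on fresh observations distinguishes the two cases, as before.
\end{proof}

\end{document}
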